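\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sD}{\mathbb{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\idot}[1]{\langle#1\rangle}

\title{Let Unlabeled Data Pay for the Dimension:\\ Optimal Private Learning with Private Anchors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private training of a model with $p$ parameters needs a number of examples that grows as $\sqrt p$. Known ways around this barrier assume structure in the gradients or leave part of the data unprotected. We show that, with every example protected and no such structure, the whole cost of the dimension can be paid in \emph{unlabeled} examples. Our algorithm, \emph{Private Anchor Labeling (PAL)}, uses the labeled data only to steer the soft labels of private unlabeled anchors, and updates the model with the anchor gradients. For Lipschitz convex losses with $K$ classes, $n$ labeled and $m$ unlabeled examples, we prove that the minimax excess risk under $\rho$-zero-concentrated differential privacy is, up to universal constants and truncation at one,
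\[
\frac1{\sqrt n}+\min\Big\{\frac{\sqrt p}{n\sqrt\rho},\ \frac{(\log K)^{1/4}}{\rho^{1/4}\sqrt n}\Big\}+\frac{\sqrt p}{(n+m)\sqrt\rho}.
\]
The rate is attained in polynomial time, and we also determine it for anchors from a shifted distribution. For non-convex, non-smooth losses, PAL finds a stationary point with a dimension-free number of labels. At high accuracy this number is within a constant factor of what the optimal non-private stochastic gradient method uses.
\end{abstract}

\section{Introduction}

Trained models can reveal the records they were trained on \citep{shokri,carlini}, and \emph{differential privacy} (DP) is the standard way to limit what they reveal \citep{dwork}. The usual route to a private model is to add Gaussian noise to each gradient \citep{bst,abadi}. The norm of this noise grows with the number of parameters $p$, and the resulting loss of utility is unavoidable. For Lipschitz convex losses, excess risk $\alpha$ takes about $1/\alpha^2$ examples without privacy, but about
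\begin{equation}\label{eq:barrier}
\frac1{\alpha^2}+\frac{\sqrt p}{\epsilon\alpha}
\end{equation}
examples with privacy parameter $\epsilon$ \citep{bst,bftt}.

\citet{yu} attack this barrier with Gradient Embedding Perturbation (GEP). They compute \emph{anchor gradients} on auxiliary data and split each private gradient into an embedding in the anchor subspace and a residual. They observe that the anchors need no true labels: random labels on images from another dataset work well. Two conditions remain. The anchors must be public, because the subspace is released. The residuals must also be small, because the noise added to them still scales with $\sqrt p$.

In many sensitive applications neither condition can be counted on. A hospital may hold millions of scans, few of them annotated and none of them public. Since labels are the scarce resource there, we ask:

\begin{quote}
``If the anchors are as sensitive as the training set, can they still remove the dimension from the number of labels that private learning needs?''
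\end{quote}

They can, for every Lipschitz convex loss, and the total number of examples stays of the order \eqref{eq:barrier}. We obtain this with an algorithm called \emph{Private Anchor Labeling (PAL)}. A hidden teacher is trained on the labeled data without noise. At each step we release a noisy copy of the direction from the teacher to the current model. Each anchor shifts its soft label towards the classes whose gradients correlate with that direction. The model then takes a noisy gradient step on the softly labeled anchors.

The labeled data escape the dimension for the following reason. The noise that protects them is $p$-dimensional and can be far longer than the signal, but it is never added to the model. It enters only through inner products with anchor gradients that were fixed before it was drawn, and the variance of such an inner product does not depend on $p$. The only noise added to the model is the noise that protects the anchors, and its scale is set by the number of anchors.

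PAL has three further properties. First, it needs no low-rank structure. Its residual gradients may be large, and we only control their cumulative component along the hidden directions. Second, the soft label of an anchor depends only on that anchor and on what has been released, so nothing like a private PCA is needed. Third, the anchors may come from another distribution, provided that it covers the target.

Our contributions are as follows. (1) We give a polynomial-time algorithm for private semi-supervised convex learning whose labeled sample size does not depend on $p$ (Theorem~\ref{thm:convex}). (2) We prove a lower bound that determines the minimax risk under zero-concentrated DP, up to universal constants and in all parameters at once (Theorem~\ref{thm:minimax}). (3) We show that the labeled sample size is also dimension-free for non-convex, non-smooth losses, where privacy costs only a constant factor in labels at high accuracy (Theorem~\ref{thm:nonconvex}). To our knowledge, these are the first dimension-free label bounds for general Lipschitz losses in which all data are protected. Table~\ref{tbl} compares the convex result with earlier ones.

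\begin{table}[t]
\centering\small
\caption{Sample sizes sufficient for excess risk $\alpha$ with $\epsilon\le1$. Logarithmic factors are omitted.}\label{tbl}
\begin{tabular}{lllll}
\toprule
 & Losses & Labeled & Unlabeled & Left unprotected\\
\midrule
\citet{bftt} & convex & $\frac1{\alpha^2}+\frac{\sqrt p}{\epsilon\alpha}$ & none & nothing\\[3pt]
\citet{ullah} & convex generalized linear & $\frac1{\epsilon\alpha^2}$ & $\frac1{\alpha^2}$ & unlabeled data\\[3pt]
\citet{ghazi} & convex, empirical risk & $\frac1{\epsilon\alpha^2}$ & none & all features\\[3pt]
This paper & convex & $\frac1{\epsilon\alpha^2}$ & $\frac1{\alpha^2}+\frac{\sqrt p}{\epsilon\alpha}$ & nothing\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

Earlier work falls into three groups: methods that use structure or public data, methods that protect only the labels, and methods that use private unlabeled data.

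Dimension-free bounds are known for unconstrained generalized linear models \citep{song} and for gradients concentrated near a subspace \citep{li}. \citet{yu}, \citet{zhou} and \citet{kairouz} estimate such a subspace from public data. \citet{ullah} prove near-optimal dimension-free rates for generalized linear models with public unlabeled data. \citet{block} allow shifted public data under a density-ratio condition like ours. \citet{bcmm} study adaptation from a public source, with an error of order $\sqrt p/(n\epsilon)$ in the private sample size. PATE \citep{papernot} also passes knowledge from hidden teachers to a student through unlabeled data, which again must be public.

When the features are public, \citet{ghazi} obtain an excess empirical risk of order $(\log K)^{1/4}/\sqrt{n\epsilon}$, up to logarithmic factors. Extending \citet{hr}, they keep multiplicative weights over the labels of each example and update them along a direction perturbed by Gaussian noise. We take this device from them, together with the observation that such noise is harmless in high dimension. Their direction is the error of a gradient query on examples whose features are known and whose true labels are in the dataset. Our anchors have secret features and no labels. We therefore drive the weights by the offset from a hidden teacher, and prove an inequality that holds for each anchor separately. This is what allows us to reuse the anchors and still get the optimal population risk. Labeling adversarially against a supervised solution also appears in the non-private work of \citet{loog}.

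The model of private semi-supervised learning is due to \citet{bns}; see also \citet{bf} for active learning. \citet{bns} show that the labeled sample complexity of private binary classification is governed by the VC dimension. Our result is a counterpart for convex optimization. Their generic constructions select from a finite cover of the hypothesis class and need not be efficient. That route does not give a dimension-free bound here, because uniform convergence fails for Lipschitz convex losses in high dimension \citep{ssss}.

\section{Preliminaries}

We write $\norm\cdot$ for the Euclidean norm and $\Pi_U$ for the projection onto a convex set $U$. Logarithms are natural and all maps are assumed measurable. An example has a feature $x$ and a label $y\in[K]$. The learner receives a labeled dataset $\sD$ of $n$ i.i.d.\ examples from $P$ and an independent \emph{anchor dataset} $\sD^{(a)}$ of $m$ i.i.d.\ features from $Q$. Both distributions are unknown. We assume that the feature marginal of $P$ satisfies $P_X\le CQ$ for a known $C\ge1$. The case $C=1$ is ordinary semi-supervised learning. The case $K=1$ is adaptation from a private source to a private target. Throughout,
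\[
\kappa:=\log(eKC).
\]
Let $w=dP_X/dQ$. The \emph{ideal weights} $\omega^*(x,y):=w(x)P(y\mid x)$ are used only in the analysis. They satisfy
\begin{equation}\label{eq:ideal}
\sum_y\omega^*(x,y)=w(x)\le C,\qquad \E_Q\,w=1,\qquad \E_{x\sim Q}\sum_y\omega^*(x,y)f(x,y)=\E_Pf .
\end{equation}

The model has a parameter $\theta\in\R^p$, a loss $\ell(\theta;x,y)$ and a risk $L(\theta)=\E_P\,\ell(\theta;x,y)$. We access the loss through a (sub)gradient $g(\theta;x,y)$ with $\norm{g(\theta;x,y)}\le G$.

\begin{definition}[zCDP \citep{bs}]
A mechanism $\mathcal M$ is $\rho$-zCDP if, for all neighboring inputs and all $q>1$, the R\'enyi divergence of order $q$ between the two output distributions is at most $q\rho$. We call $\mathcal M(\sD,\sD^{(a)})$ \emph{$(\rho_1,\rho_2)$-private} if it is $\rho_1$-zCDP for replacing one example of $\sD$, feature and label together, and $\rho_2$-zCDP for replacing one anchor.
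\end{definition}

Thus $(\rho,\rho)$-privacy is $\rho$-zCDP for the whole input. Recall that $(\epsilon,\delta)$-DP asks that the probability of any event under one input be at most $e^\epsilon$ times its probability under a neighboring input, plus $\delta$. We use three facts from \citet{bs}. The order-$q$ divergence between $\cN(u,\sigma^2I)$ and $\cN(u',\sigma^2I)$ is $q\norm{u-u'}^2/(2\sigma^2)$. Divergence bounds add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP, so $\rho=\epsilon^2/(9\log(1/\delta))$ gives $(\epsilon,\delta)$-DP when $\epsilon\le1$ and $\delta\le1/e$.

\section{Private anchor labeling}

PAL sits between an optimizer and the two datasets. At each step the optimizer supplies a public point $\theta_t$ and a hidden direction $u_t$ computed from the labeled data. PAL returns a noisy anchor gradient. Section~\ref{sec:algo} describes the mechanism and Section~\ref{sec:residual} bounds its error along the hidden directions. Sections~\ref{sec:convex} and~\ref{sec:nonconvex} choose the directions so that this is the only error that matters.

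\subsection{The PAL algorithm and its privacy analysis}\label{sec:algo}

\begin{algo}[Private anchor labeling]\label{alg:pal}
The parameters are a horizon $T\ge4\kappa$, a radius $R>0$ and noise levels $\sigma_1,\sigma_2$. Set
\[
\eta=\frac1G\sqrt{\frac{\kappa}{T(R^2+\sigma_1^2)}}.
\]
At step $t=1,\dots,T$, receive a point $\theta_t$, a direction $u_t$ with $\norm{u_t}\le R$, and a batch $A_t$ of anchors.
\begin{enumerate}
\item \emph{Label the anchors.} For any feature $x$, define scores and weights
\[
s_t(x,y)=\sum_{\tau<t}\Big(\eta\idot{\tilde u_\tau,g(\theta_\tau;x,y)}-\frac\kappa T\Big),\qquad
\omega_t(x,y)=\frac{C\,e^{s_t(x,y)}}{CK+\sum_{y'}e^{s_t(x,y')}}.
\]
\item \emph{Form the anchor gradient.} Let $h_t(x)=\sum_y\omega_t(x,y)g(\theta_t;x,y)$ and $v_t=\frac1{|A_t|}\sum_{x\in A_t}h_t(x)$.
\item \emph{Perturb.} Draw fresh $z^{(1)}_t\sim\cN(0,\sigma_1^2I_p)$ and $z^{(2)}_t\sim\cN(0,\sigma_2^2I_p)$. Release
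\[
\tilde u_t=u_t+z_t^{(1)},\qquad \tilde v_t=v_t+z_t^{(2)}.
\]
\end{enumerate}
\end{algo}

The weights of an anchor sum to at most $C$, so $\norm{h_t(x)}\le CG$. The constant in the denominator lets an anchor abstain. Hence the weights act as soft labels and as importance weights at the same time. They are never released.

\begin{theorem}\label{thm:privacy}
Suppose that the following hold.
\begin{enumerate}
\item[(i)] The point $\theta_t$ is determined by earlier releases and data-independent randomness. The direction $u_t$ is determined by these and $\sD$.
\item[(ii)] For each neighboring pair $\sD,\sD'$ there are numbers $S_t$ with $\sum_tS_t^2\le2\rho_1\sigma_1^2$ such that $\norm{u_t-u_t'}\le S_t$ whenever the earlier releases and the randomness agree.
\item[(iii)] The batches are fixed index sets of size $b$, each anchor lies in at most $k$ of them, and $k(2CG/b)^2\le2\rho_2\sigma_2^2$.
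\end{enumerate}
Then the sequence of all releases is $(\rho_1,\rho_2)$-private.
\end{theorem}

\begin{proof}
Condition on the data-independent randomness and on the releases before step $t$. This fixes $\theta_t$ and the function $h_t(\cdot)$. Replacing a labeled example leaves $v_t$ unchanged and moves $u_t$ by at most $S_t$. Replacing an anchor leaves $u_t$ unchanged, and moves $v_t$ by at most $2CG/b$ if the anchor is in $A_t$ and not at all otherwise. Now add the Gaussian divergences over $t$.
\end{proof}

\subsection{An analysis on the residual gradients of PAL}\label{sec:residual}

Let $h_t^*(x)=\sum_y\omega^*(x,y)g(\theta_t;x,y)$ be the gradient that an anchor would contribute with the ideal weights. We call $h_t^*(x)-h_t(x)$ its \emph{residual gradient}. There may be far too few labels to learn $\omega^*$, so we cannot expect the residual to be small. The next lemma gives a one-sided bound instead.

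\begin{lemma}\label{lem:residual}
Let $(\mathcal F_t)$ be a filtration such that $\theta_t,u_t$ are $\mathcal F_t$-measurable, and $z_t^{(1)}$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. Let $x$ be $\mathcal F_1$-measurable with distribution $Q$. Then
\[
\E\sum_{t=1}^T\idot{u_t,\,h_t^*(x)-h_t(x)}\le2G\sqrt{\kappa T(R^2+\sigma_1^2)}.
\]
\end{lemma}

\begin{proof}
We use a second-order multiplicative weights argument in the style of \citet{cms}. Let
\[
\Phi_t=\log\Big(1+\frac1{CK}\sum_ye^{s_t(x,y)}\Big),
\]
so that $C\Phi_1=C\log(1+1/C)\le1$. Fix $t$, and write $g_y=g(\theta_t;x,y)$ and $a_y=\eta\idot{u_t,g_y}$. Since $\log(1+a)\le a$,
\[
C(\Phi_{t+1}-\Phi_t)\le\sum_y\omega_t(x,y)\big(e^{\eta\idot{\tilde u_t,g_y}-\kappa/T}-1\big).
\]
We have $\kappa/T=\eta^2G^2(R^2+\sigma_1^2)$ and $|a_y|\le\eta GR\le1/2$. The Gaussian moment generating function gives
\[
\E\big[e^{\eta\idot{\tilde u_t,g_y}-\kappa/T}\mid\mathcal F_t\big]
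\le e^{a_y+\eta^2\sigma_1^2G^2/2-\kappa/T}\le e^{a_y-a_y^2}\le1+a_y .
\]
Summing over $t$,
\begin{equation}\label{eq:potup}
C\,\E\Phi_{T+1}\le1+\eta\,\E\sum_t\idot{u_t,h_t(x)}.
\end{equation}
On the other hand, $\Phi_{T+1}\ge0$ and $\Phi_{T+1}\ge s_{T+1}(x,y)-\log(CK)$ for every $y$. By \eqref{eq:ideal},
\[
C\Phi_{T+1}\ge\sum_y\omega^*(x,y)\big(s_{T+1}(x,y)-\log(CK)\big)
=\eta\sum_t\idot{\tilde u_t,h_t^*(x)}-w(x)\big(\kappa+\log(CK)\big).
\]
The vector $h_t^*(x)$ is $\mathcal F_t$-measurable, so $\tilde u_t$ may be replaced by $u_t$ in expectation. Also $\E w(x)=1$. Comparing with \eqref{eq:potup} bounds the expected sum in the lemma by $(1+\log(CK)+\kappa)/\eta=2\kappa/\eta$, as claimed.
\end{proof}

The bound does not contain $p$. It also allows $\theta_t$ and $u_t$ to depend on $x$ in any way, so it applies to anchors that are reused throughout training.

\subsection{Private convex learning with PAL}\label{sec:convex}

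In this section $\Theta\subset\R^p$ is compact and convex with diameter at most $D$, each $\ell(\cdot;x,y)$ is convex on $\Theta$, and $g$ is a subgradient.

A regularized empirical minimizer has sensitivity $O(1/n)$. Releasing it with noise, as in output perturbation \citep{chaudhuri}, would cost a factor $\sqrt p$. We keep it hidden and use it as a teacher.

\begin{algo}[One phase of convex learning]\label{alg:phase}
The inputs are a center $c\in\Theta$, a weight $\lambda>0$, a set $S$ of $n$ labeled examples and a set $A$ of $m$ anchors. Let $\Theta_c=\{\theta\in\Theta:\norm{\theta-c}\le G/\lambda\}$.
\begin{enumerate}
\item Compute deterministically a teacher $\hat\theta\in\Theta_c$ within distance $G/(\lambda n)$ of the minimizer over $\Theta_c$ of
\[
J_S(\theta)=\frac1n\sum_{(x,y)\in S}\ell(\theta;x,y)+\frac\lambda2\norm{\theta-c}^2 .
\]
\item Set $\theta_1=c$ and initialize PAL with
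\[
T=\lceil4\kappa n^2+2C^2n\rceil,\quad R=\frac{2G}\lambda,\quad
\sigma_1^2=\frac{8TG^2}{\lambda^2n^2\rho_1},\quad\sigma_2^2=\frac{2TC^2G^2}{m^2\rho_2}.
\]
\item For $t=1,\dots,T$, call PAL with $\theta_t$, $u_t=\frac tT(\theta_t-\hat\theta)$ and $A_t=A$, and update
\[
\theta_{t+1}=\Pi_{\Theta_c}\Big(\theta_t-\frac2{\lambda(t+1)}\big(\tilde v_t+\lambda(\theta_t-c)\big)\Big).
\]
\item Return $\bar\theta=\frac2{T(T+1)}\sum_tt\,\theta_t$.
\end{enumerate}
\end{algo}

Composition makes $\sigma_1$ grow as $\sqrt T$, while Lemma~\ref{lem:residual} charges only $\sigma_1/\sqrt T$ per step. The two effects cancel. The accuracy of a phase is then governed by
\[
\cE(n,m):=\Big(\frac1n+\frac{\sqrt\kappa}{n\sqrt{\rho_1}}+\frac Cm+\frac{C^2p}{m^2\rho_2}\Big)^{1/2}.
\]

\begin{lemma}\label{lem:phase}
Algorithm~\ref{alg:phase} is $(\rho_1,\rho_2)$-private. If $\theta^\circ$ minimizes $L(\theta)+\frac\lambda2\norm{\theta-c}^2$ over $\Theta$, then
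\[
\E\norm{\bar\theta-\theta^\circ}^2\le48\,G^2\cE(n,m)^2/\lambda^2 .
\]
\end{lemma}

We pass from distance to risk by the localization method of \citet{fkt}. Let $I=\lfloor\log_2\min\{n,m\}\rfloor$ and fix any $c_0\in\Theta$. For $i=1,\dots,I$, let $c_i$ be the output of Algorithm~\ref{alg:phase} with center $c_{i-1}$ and weight $\lambda_i=8^iG\,\cE(n,m)/D$, run on $\lfloor2^{-i}n\rfloor$ unused labeled examples and $\lfloor2^{-i}m\rfloor$ unused anchors.

\begin{theorem}\label{thm:convex}
For all $\rho_1,\rho_2>0$, the output $c_I$ is $(\rho_1,\rho_2)$-private and
\[
\E L(c_I)-\min_\Theta L\le O(GD)\cdot\bigg(
\underbrace{\frac1{\sqrt n}+\frac{\kappa^{1/4}}{\rho_1^{1/4}\sqrt n}}_{\text{labeled data}}
+\underbrace{\sqrt{\frac Cm}+\frac{C\sqrt p}{m\sqrt{\rho_2}}}_{\text{anchors}}\bigg).
\]
The algorithm uses $\mathrm{poly}(n,m,K,C)$ subgradient evaluations, vector operations and projections onto intersections of $\Theta$ with a ball.
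\end{theorem}

Both results are proved in Appendix~\ref{app:convex}. The anchors need not cover the target exactly.

\begin{remark}\label{rem:shift}
Suppose only that some distribution $P'$ has $P'_X\le CQ$ and a risk $L'$ for which $L'-L$ is $\beta G$-Lipschitz. The supports of $P_X$ and $Q$ may then be disjoint. If we use $\cE(n,m)+\beta$ in the definition of $\lambda_i$, Theorem~\ref{thm:convex} holds with an additional term $O(\beta GD)$.
\end{remark}

\subsection{Private non-convex learning with PAL}\label{sec:nonconvex}

We now let $\theta$ range over $\R^p$ and drop convexity. Besides $\norm g\le G$, we assume only that
\begin{equation}\label{eq:path}
\ell(\theta+\Delta;x,y)-\ell(\theta;x,y)=\int_0^1\idot{g(\theta+\zeta\Delta;x,y),\Delta}\,d\zeta .
\end{equation}
This identity holds for continuously differentiable losses, and for the vectors computed by backpropagation in ReLU networks \citep{bp}. Write $\nabla L=\E_P\,g$. We use the Goldstein measure of stationarity
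\[
\norm{\nabla L(\theta)}_\gamma:=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla L(\theta'):\norm{\theta'-\theta}\le\gamma\}\big).
\]

There is no longer a stable teacher. We start from the online-to-non-convex conversion of \citet{cmo}, in which an online learner chooses the steps, and split that learner in two. A public learner follows the anchor gradients. A hidden learner follows the difference between the labeled gradients and the anchor gradients. The gap between the two learners is the direction passed to PAL.

\begin{algo}[Non-convex learning]\label{alg:nonconvex}
The inputs are $\alpha,\gamma>0$ and a point $\phi_0$ with $L(\phi_0)-\inf L\le L_0$. Set
\[
W=\Big\lceil\frac{C^2G^2}{\alpha^2}\Big\rceil,\quad M=\Big\lceil\frac{L_0}{\gamma\alpha}+4\kappa\Big\rceil,\quad T=MW,\quad
b_1=\Big\lceil\sqrt{\frac\kappa{M\rho_1}}\Big\rceil,\quad b_2=\Big\lceil\sqrt{\frac p{\rho_2}}\Big\rceil .
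\]
Let $U$ be the centered ball of radius $r=\gamma/W$, and let $\nu=r/(CG\sqrt W)$. Initialize PAL once, with $R=2r$, $\sigma_1^2=2r^2/(b_1^2\rho_1)$ and $\sigma_2^2=2C^2G^2/(b_2^2\rho_2)$. Divide the $T$ steps into $M$ consecutive windows of length $W$. At step $t$:
\begin{enumerate}
\item If $t$ starts a window, reset $\Delta_t=e_t=0$.
\item Draw $\zeta_t$ uniformly from $[0,1]$. Let $\theta_t=\phi_{t-1}+\zeta_t\Delta_t$ and $\phi_t=\phi_{t-1}+\Delta_t$.
\item Call PAL with $\theta_t$, $u_t=\Delta_t-e_t$ and $b_2$ unused anchors.
\item Let $g_t$ be the average of $g(\theta_t;x,y)$ over $b_1$ unused labeled examples. Update
\[
\Delta_{t+1}=\Pi_U(\Delta_t-\nu\tilde v_t),\qquad e_{t+1}=\Pi_U\big(e_t-\nu(g_t-\tilde v_t)\big).
\]
\end{enumerate}
Return as $\theta_{\rm out}$ the first point $\theta_t$ of a uniformly random window.
\end{algo}

\begin{theorem}\label{thm:nonconvex}
Algorithm~\ref{alg:nonconvex} is $(\rho_1,\rho_2)$-private and satisfies $\E\norm{\nabla L(\theta_{\rm out})}_\gamma\le14\alpha$. It uses $n=b_1T$ labeled examples and $m=b_2T$ anchors. In particular, if $C=1$, $\alpha\le G$, $\rho_1=\rho_2=\rho\le1$ and $\gamma\alpha\le\rho L_0/\kappa$, then
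\[
n=O\Big(\frac{L_0G^2}{\gamma\alpha^3}\Big),\qquad m=O\Big(\frac{L_0G^2}{\gamma\alpha^3}\sqrt{\frac p\rho}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:nonconvex}. The displayed $n$ depends on none of $p$, $K$ and $\rho$. It is the optimal number of stochastic gradient queries without privacy \citep{cmo}. The cost of privacy vanishes here because a labeled example affects one window only, while PAL averages its noise over all $M$ windows.

For comparison, the private algorithms of \citet{klt} use $\tilde O(\sqrt p/(\gamma\alpha^3)+p/(\epsilon\gamma\alpha^2))$ or $\tilde O(p/\alpha^2+p^{3/4}/(\epsilon\gamma^{1/2}\alpha^{3/2}))$ labeled examples when $L_0=G=1$. We do not claim that our $m$ is optimal in the non-convex case.

\section{Optimality}

We return to convex losses. Let $\mathcal R$ be the minimax expected excess risk: the supremum over feature spaces, domains and losses as in Section~\ref{sec:convex}, of the infimum over $(\rho,\rho)$-private algorithms, of the supremum over pairs $(P,Q)$ with $P_X\le CQ$. Define
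\[
\Psi(\rho):=\min\bigg\{1,\ \frac1{\sqrt n}+\min\Big\{\frac{\sqrt p}{n\sqrt\rho},\frac{\kappa^{1/4}}{\rho^{1/4}\sqrt n}\Big\}+\frac{\sqrt p}{(n+m/C)\sqrt\rho}\bigg\}.
\]

\begin{theorem}\label{thm:minimax}
Let $n,p\ge1$, $m\ge0$, $0<\rho\le1$ and $\max\{K,C\}\ge2$. Then $\mathcal R$ lies between two universal positive multiples of $GD\,\Psi(\rho)$.

Under $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $0<\delta\le\epsilon/(4\sqrt p)$, the minimax risk is $\Omega(GD\,\Psi(\epsilon^2))$ and $O\big(GD\,\Psi(\epsilon^2/\log(1/\delta))\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In terms of sample sizes, for $\alpha$ below a universal constant, risk $\alpha GD$ is achievable exactly when, up to constants,
\[
n\gtrsim\frac1{\alpha^2}+\frac1{\sqrt\rho}\min\Big\{\frac{\sqrt p}\alpha,\frac{\sqrt\kappa}{\alpha^2}\Big\}
\qquad\text{and}\qquad n+\frac mC\gtrsim\frac{\sqrt p}{\alpha\sqrt\rho}.
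\]
The first requirement stays bounded as $p\to\infty$. In the second, when $C=1$, an unlabeled example counts as much as a labeled one. So the fewest labels and the fewest examples can be achieved together.

If the learner may secretly choose which examples to label, the number of labels can also be made independent of $\epsilon$. The argument is the subsampling idea that \citet{bns} use for VC classes.

\begin{corollary}\label{cor:active}
Let $\alpha,\epsilon\le1$, $\delta\le1/e$ and $K\ge2$. There is an $(\epsilon,\delta)$-DP learner with expected excess risk at most $\alpha GD$ that receives
\[
O\Big(\frac1{\alpha^2}+\frac{\sqrt{p\log(1/\delta)}}{\epsilon\alpha}\Big)
\]
examples from $P$ and reads the labels of a secret random subset of $O\big(\sqrt{\log K\log(1/\delta)}/\alpha^2\big)$ of them.
\end{corollary}

The first number is the sample size of the optimal learner of \citet{bftt}, which reads every label. The second is the non-private sample size up to logarithmic factors.

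\section{Conclusion}

We have shown that anchors need not be public to be useful, and that their use does not depend on low-rank gradients. In convex learning, the dimensional barrier restricts the number of individuals in the dataset but not the number of labels, and PAL attains the minimax rate. The label bound remains dimension-free for non-convex losses. We leave open the exact dependence on $\log(1/\delta)$ under approximate DP and the optimal number of anchors for non-convex losses. Our results are theoretical, and we have not evaluated PAL experimentally.

\begin{thebibliography}{99}\small
\bibitem[Abadi et~al.(2016)]{abadi} M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang. Deep learning with differential privacy. In \emph{CCS}, 2016.
\bibitem[Balcan \& Feldman(2013)]{bf} M.-F. Balcan and V.~Feldman. Statistical active learning algorithms. In \emph{NeurIPS}, 2013.
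\bibitem[Balle et~al.(2018)]{balle} B.~Balle, G.~Barthe, and M.~Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. In \emph{NeurIPS}, 2018.
\bibitem[Bassily et~al.(2014)]{bst} R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.
\bibitem[Bassily et~al.(2019)]{bftt} R.~Bassily, V.~Feldman, K.~Talwar, and A.~Thakurta. Private stochastic convex optimization with optimal rates. In \emph{NeurIPS}, 2019.
\bibitem[Bassily et~al.(2023)]{bcmm} R.~Bassily, C.~Cortes, A.~Mao, and M.~Mohri. Differentially private domain adaptation with theoretical guarantees. arXiv:2306.08838, 2023.
\bibitem[Beimel et~al.(2015)]{bns} A.~Beimel, K.~Nissim, and U.~Stemmer. Learning privately with labeled and unlabeled examples. In \emph{SODA}, 2015.
\bibitem[Block et~al.(2024)]{block} A.~Block, M.~Bun, R.~Desai, A.~Shetty, and Z.~S. Wu. Oracle-efficient differentially private learning with public data. In \emph{NeurIPS}, 2024.
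\bibitem[Bolte \& Pauwels(2021)]{bp} J.~Bolte and E.~Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Mathematical Programming}, 2021.
\bibitem[Bun \& Steinke(2016)]{bs} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem[Bun et~al.(2014)]{buv} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem[Carlini et~al.(2019)]{carlini} N.~Carlini, C.~Liu, \'U.~Erlingsson, J.~Kos, and D.~Song. The secret sharer: Evaluating and testing unintended memorization in neural networks. In \emph{USENIX Security}, 2019.
\bibitem[Cesa-Bianchi et~al.(2007)]{cms} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 2007.
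\bibitem[Chaudhuri et~al.(2011)]{chaudhuri} K.~Chaudhuri, C.~Monteleoni, and A.~Sarwate. Differentially private empirical risk minimization. \emph{JMLR}, 2011.
\bibitem[Cutkosky et~al.(2023)]{cmo} A.~Cutkosky, H.~Mehta, and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In \emph{ICML}, 2023.
\bibitem[Dwork et~al.(2006)]{dwork} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem[Dwork et~al.(2015)]{dssuv} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. In \emph{FOCS}, 2015.
\bibitem[Feldman et~al.(2020)]{fkt} V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in linear time. In \emph{STOC}, 2020.
\bibitem[Ghazi et~al.(2024)]{ghazi} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, R.~Meka, and C.~Zhang. On convex optimization with semi-sensitive features. In \emph{COLT}, 2024.
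\bibitem[Hardt \& Rothblum(2010)]{hr} M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.
\bibitem[Kairouz et~al.(2020)]{kairouz} P.~Kairouz, M.~Ribero, K.~Rush, and A.~Thakurta. Fast dimension independent private AdaGrad on publicly estimated subspaces. arXiv:2008.06570, 2020.
\bibitem[Kornowski et~al.(2024)]{klt} G.~Kornowski, D.~Liu, and K.~Talwar. Improved sample complexity for private nonsmooth nonconvex optimization. arXiv:2410.05880, 2024.
\bibitem[Lacoste-Julien et~al.(2012)]{lsb} S.~Lacoste-Julien, M.~Schmidt, and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
\bibitem[Li et~al.(2022)]{li} X.~Li, D.~Liu, T.~Hashimoto, H.~Inan, J.~Kulkarni, Y.~T. Lee, and A.~Thakurta. When does differentially private learning not suffer in high dimensions? In \emph{NeurIPS}, 2022.
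\bibitem[Loog(2016)]{loog} M.~Loog. Contrastive pessimistic likelihood estimation for semi-supervised classification. \emph{IEEE TPAMI}, 2016.
\bibitem[Papernot et~al.(2017)]{papernot} N.~Papernot, M.~Abadi, \'U.~Erlingsson, I.~Goodfellow, and K.~Talwar. Semi-supervised knowledge transfer for deep learning from private training data. In \emph{ICLR}, 2017.
\bibitem[Shalev-Shwartz et~al.(2010)]{ssss} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 2010.
\bibitem[Shokri et~al.(2017)]{shokri} R.~Shokri, M.~Stronati, C.~Song, and V.~Shmatikov. Membership inference attacks against machine learning models. In \emph{IEEE S\&P}, 2017.
\bibitem[Song et~al.(2020)]{song} S.~Song, T.~Steinke, O.~Thakkar, and A.~Thakurta. Evading curse of dimensionality in unconstrained private GLMs via private gradient descent. arXiv:2006.06783, 2020.
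\bibitem[Ullah et~al.(2024)]{ullah} E.~Ullah, M.~Menart, R.~Bassily, C.~Guzm\'an, and R.~Arora. Public-data assisted private stochastic optimization: Power and limitations. arXiv:2403.03856, 2024.
\bibitem[Yu et~al.(2021)]{yu} D.~Yu, H.~Zhang, W.~Chen, and T.-Y. Liu. Do not let privacy overbill utility: Gradient embedding perturbation for private learning. In \emph{ICLR}, 2021.
\bibitem[Zhou et~al.(2020)]{zhou} Y.~Zhou, Z.~S. Wu, and A.~Banerjee. Bypassing the ambient dimension: Private SGD with gradient subspace identification. arXiv:2007.03813, 2020.
\end{thebibliography}

\appendix
\section{Missing Proofs}

\subsection{Convex losses}\label{app:convex}

We first recall the stability argument of \citet{ssss}, in a form that allows a random Lipschitz constant.

\begin{lemma}\label{lem:stab}
Let $f(\cdot;\xi)$ be convex and $\Lambda(\xi)$-Lipschitz on a compact convex set, and let $\xi_1,\dots,\xi_N$ be i.i.d. Let $\check\theta$ minimize $\hat F(\theta)=\frac1N\sum_if(\theta;\xi_i)+\frac\lambda2\norm{\theta-c}^2$ on that set, and let $F=\E\hat F$. Replacing $\xi_i$ by $\xi_i'$ moves $\check\theta$ by at most $(\Lambda(\xi_i)+\Lambda(\xi_i'))/(\lambda N)$. Moreover,
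\[
\E F(\check\theta)-\min F\le\E[F(\check\theta)-\hat F(\check\theta)]\le\frac{2\,\E\Lambda^2}{\lambda N}.
\]
\end{lemma}

\begin{proof}
Let $\check\theta'$ be the minimizer after the replacement. Adding the strong convexity inequalities at the two minimizers gives
$\lambda\norm{\check\theta-\check\theta'}^2\le(\Lambda(\xi_i)+\Lambda(\xi_i'))\norm{\check\theta-\check\theta'}/N$, which is the first claim. If $\xi_i'$ is an independent copy of $\xi_i$, symmetry gives
\[
\E[F(\check\theta)-\hat F(\check\theta)]=\E[f(\check\theta';\xi_i)-f(\check\theta;\xi_i)]
\le\frac{\E[\Lambda(\xi_i)(\Lambda(\xi_i)+\Lambda(\xi_i'))]}{\lambda N}\le\frac{2\,\E\Lambda^2}{\lambda N}.
\]
Finally, $\E\hat F(\check\theta)\le\min F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
\emph{Privacy.} By Lemma~\ref{lem:stab}, the exact minimizer of $J_S$ has sensitivity $2G/(\lambda n)$. So $\hat\theta$ has sensitivity at most $4G/(\lambda n)$. The iterates and the output are functions of the releases. Theorem~\ref{thm:privacy} applies with $S_t=4G/(\lambda n)$, $b=m$ and $k=T$.

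\emph{Setup.} Define
\[
J(\theta)=L(\theta)+\frac\lambda2\norm{\theta-c}^2,\qquad
J_A(\theta)=\frac1m\sum_{x\in A}\sum_y\omega^*(x,y)\ell(\theta;x,y)+\frac\lambda2\norm{\theta-c}^2 .
\]
The algorithm cannot evaluate $J_A$. By \eqref{eq:ideal}, $\E J_A(\theta)=J(\theta)$ for fixed $\theta$. Strong convexity gives $\lambda\norm{\theta^\circ-c}^2\le L(c)-L(\theta^\circ)\le G\norm{\theta^\circ-c}$, so $\theta^\circ\in\Theta_c$. The function $J$ is $2G$-Lipschitz on $\Theta_c$, and $\hat\theta$ is independent of $A$. Lemma~\ref{lem:stab} therefore gives
\begin{equation}\label{eq:teacher}
\E J_A(\hat\theta)-J(\theta^\circ)=\E J(\hat\theta)-J(\theta^\circ)\le\frac{2G^2}{\lambda n}+2G\cdot\frac G{\lambda n}=\frac{4G^2}{\lambda n}.
\end{equation}

\emph{The output is nearly as good as the teacher on $J_A$.} We follow the weighted averaging analysis of \citet{lsb}. Let
\[
v_t^*=\frac1m\sum_{x\in A}h_t^*(x),\qquad d_t=\tilde v_t+\lambda(\theta_t-c),\qquad a_t=\norm{\theta_t-\hat\theta}^2 .
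\]
Then $\E\norm{d_t}^2\le V:=4C^2G^2+p\sigma_2^2$. The vector $v_t^*+\lambda(\theta_t-c)$ is a subgradient of $J_A$ at $\theta_t$, so
\[
J_A(\theta_t)-J_A(\hat\theta)\le\idot{d_t-z_t^{(2)},\theta_t-\hat\theta}+\idot{v_t^*-v_t,\theta_t-\hat\theta}-\frac\lambda2a_t .
\]
Since $\hat\theta\in\Theta_c$ and projection is non-expansive,
\[
\idot{d_t,\theta_t-\hat\theta}\le\frac{\lambda(t+1)}4(a_t-a_{t+1})+\frac{\norm{d_t}^2}{\lambda(t+1)}.
\]
Combine these, multiply by $t$ and take expectations. The term with $z_t^{(2)}$ vanishes and $t(\theta_t-\hat\theta)=Tu_t$. Hence
\[
t\,\E[J_A(\theta_t)-J_A(\hat\theta)]\le\frac\lambda4\E\big[t(t-1)a_t-t(t+1)a_{t+1}\big]+\frac V\lambda+T\,\E\idot{u_t,v_t^*-v_t}.
\]
The first terms on the right telescope to a non-positive quantity. For the last terms, apply Lemma~\ref{lem:residual} to each $x\in A$, with $\mathcal F_t$ generated by $S$, $A$ and all noise drawn before step $t$. Note that $\norm{u_t}\le R$ because $\theta_t,\hat\theta\in\Theta_c$. Sum over $t$, divide by $T(T+1)/2$ and use convexity:
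\begin{align}
\E[J_A(\bar\theta)-J_A(\hat\theta)]
&\le\frac{2V}{\lambda T}+4G(R+\sigma_1)\sqrt{\frac\kappa T}\notag\\
&\le\frac{G^2}\lambda\Big(\frac{8C^2}T+\frac{4C^2p}{m^2\rho_2}+8\sqrt{\frac\kappa T}+\frac{12\sqrt\kappa}{n\sqrt{\rho_1}}\Big)
\le\frac{G^2}\lambda\Big(\frac8n+\frac{4C^2p}{m^2\rho_2}+\frac{12\sqrt\kappa}{n\sqrt{\rho_1}}\Big).\label{eq:student}
\end{align}

\emph{From $J_A$ to the population.} Let $\theta^A$ minimize $J_A$ over $\Theta_c$. The summand of $J_A$ for an anchor $x$ is $Gw(x)$-Lipschitz, and $\E w^2\le C$. Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:anchors}
\E[J(\theta^A)-J_A(\theta^A)]\le\frac{2CG^2}{\lambda m}.
\end{equation}
By strong convexity of $J_A$ and $J$,
\begin{align*}
\frac\lambda4\norm{\bar\theta-\theta^\circ}^2
&\le\frac\lambda2\norm{\bar\theta-\theta^A}^2+\frac\lambda2\norm{\theta^A-\theta^\circ}^2
\le J_A(\bar\theta)-J_A(\theta^A)+J(\theta^A)-J(\theta^\circ)\\
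&=[J_A(\hat\theta)-J(\theta^\circ)]+[J_A(\bar\theta)-J_A(\hat\theta)]+[J(\theta^A)-J_A(\theta^A)].
\end{align*}
By \eqref{eq:teacher}, \eqref{eq:student} and \eqref{eq:anchors}, the right side has expectation at most $12G^2\cE(n,m)^2/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Each record is used in at most one phase, and later phases see that phase only through its output. Privacy thus follows from Lemma~\ref{lem:phase}. The teacher can be computed by $O(n^2)$ steps of projected subgradient descent, because an objective error of $G^2/(2\lambda n^2)$ suffices. Each call to PAL needs $mK$ subgradients if the scores are updated incrementally. This gives the running time.

Write $\cE=\cE(n,m)$. If $I=0$ then $\cE\ge1$ and the bound is trivial. Otherwise, phase $i$ has at least $2^{-i-1}n$ labeled examples and $2^{-i-1}m$ anchors, so its value of $\cE$ is at most $2^{i+1}\cE$. Let $\theta_i^\circ$ minimize $L(\theta)+\frac{\lambda_i}2\norm{\theta-c_{i-1}}^2$ over $\Theta$, and let $\theta_0^\circ$ minimize $L$. Applying Lemma~\ref{lem:phase} conditionally on the earlier phases,
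\[
\E\norm{c_i-\theta_i^\circ}^2\le\frac{48G^2\,4^{i+1}\cE^2}{\lambda_i^2}=192\cdot16^{-i}D^2 .
\]
The final bound also holds for $i=0$. By the definition of $\theta_{i+1}^\circ$, we have $L(\theta_{i+1}^\circ)-L(\theta_i^\circ)\le\frac{\lambda_{i+1}}2\norm{\theta_i^\circ-c_i}^2$. Therefore
\[
\E L(c_I)-L(\theta_0^\circ)\le\sum_{i=0}^{I-1}\frac{\lambda_{i+1}}2\E\norm{c_i-\theta_i^\circ}^2+G\,\E\norm{c_I-\theta_I^\circ}
\le1536\,GD\,\cE+14\cdot4^{-I}GD .
\]
Finally, $4^{-I}\le4/\min\{n,m\}^2\le4\cE$.
\end{proof}

\paragraph{The supervised baseline.} The same proof recovers the known bound for learning without anchors \citep{bftt,fkt}: there is a $\rho_1$-zCDP algorithm with excess risk
\begin{equation}\label{eq:baseline}
O(GD)\cdot\Big(\frac1{\sqrt n}+\frac{\sqrt p}{n\sqrt{\rho_1}}\Big).
\end{equation}
To see this, drop the teacher from Algorithm~\ref{alg:phase}, let $v_t$ be the average subgradient on $S$, and put $C=1$, $m=n$, $\rho_2=\rho_1$. In the analysis, replace $J_A$ by $J_S$ and $\hat\theta$ by $\theta^\circ$. The residual term is then zero, so $\cE^2$ can be replaced by $1/n+p/(n^2\rho_1)$.

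\begin{proof}[Proof of Remark~\ref{rem:shift}]
Repeat the analysis with the ideal weights of $P'$, with $J'=L'+\frac\lambda2\norm{\cdot-c}^2$ in place of $J$, and with its minimizer $\theta'$ in place of $\theta^\circ$. Only \eqref{eq:teacher} changes. For every $\theta\in\Theta$,
\[
\beta G\norm{\theta-\theta^\circ}\le\frac\lambda2\norm{\theta-\theta^\circ}^2+\frac{\beta^2G^2}{2\lambda}\le J(\theta)-J(\theta^\circ)+\frac{\beta^2G^2}{2\lambda}.
\]
Using this at $\hat\theta$ and at $\theta'$,
\[
J'(\hat\theta)-J'(\theta')\le J(\hat\theta)-J(\theta')+\beta G\norm{\hat\theta-\theta'}\le2\big(J(\hat\theta)-J(\theta^\circ)\big)+\frac{\beta^2G^2}\lambda .
\]
So the excess risk for $L'$ is $O(GD(\cE+\beta))$. The excess risk for $L$ exceeds it by at most $\beta GD$.
\end{proof}

\subsection{Non-convex losses}\label{app:nonconvex}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
\emph{Privacy.} The vectors $\Delta_t$, $\phi_t$ and $\theta_t$ are determined by earlier releases and the variables $\zeta_\tau$. Given these, $e_t$ depends only on $\sD$. Replacing a labeled example changes one $g_t$ by at most $2G/b_1$. Since $\Pi_U$ is non-expansive, each later $e_\tau$ in the same window changes by at most $2\nu G/b_1$. Other windows are unaffected. Thus
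\[
\sum_tS_t^2\le\frac{4W\nu^2G^2}{b_1^2}\le\frac{4r^2}{b_1^2}=2\rho_1\sigma_1^2,
\]
and Theorem~\ref{thm:privacy} applies with $b=b_2$ and $k=1$.

\emph{Utility.} Let $\mathcal W_j$ be the $j$th window. For every $\Delta^*\in U$,
\[
\idot{g_t,\Delta_t-\Delta^*}=\idot{\tilde v_t,\Delta_t-\Delta^*}+\idot{g_t-\tilde v_t,e_t-\Delta^*}+\idot{g_t-\tilde v_t,u_t}.
\]
Summed over $\mathcal W_j$, the first two terms are regrets of projected online gradient descent started at zero. For all $\Delta^*\in U$ simultaneously, their total is at most
\[
\frac{r^2}\nu+\frac\nu2\sum_{t\in\mathcal W_j}\big(\norm{\tilde v_t}^2+\norm{g_t-\tilde v_t}^2\big).
\]
The choice of $b_2$ gives $p\sigma_2^2\le2C^2G^2$, so $\E\norm{\tilde v_t}^2\le3C^2G^2$ and $\E\norm{g_t-\tilde v_t}^2\le6C^2G^2$. The display above therefore has expectation at most $6rCG\sqrt W$. Choose $\Delta^*$ in each window to minimize $\idot{\sum_{t\in\mathcal W_j}g_t,\Delta^*}$, and sum over the windows:
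\begin{equation}\label{eq:o2nc}
\E\sum_t\idot{g_t,\Delta_t}+r\sum_j\E\Big\lVert\sum_{t\in\mathcal W_j}g_t\Big\rVert\le6MrCG\sqrt W+\E\sum_t\idot{g_t-\tilde v_t,u_t}.
\end{equation}

We treat the three sums in turn. Each labeled batch is fresh, so \eqref{eq:path} gives $\E\idot{g_t,\Delta_t}=\E[L(\phi_t)-L(\phi_{t-1})]$. The first sum is thus at least $-L_0$.

For the second sum, the vectors $g_t-\nabla L(\theta_t)$ are martingale differences with second moment at most $G^2$. Hence $\E\norm{\sum_{t\in\mathcal W_j}(g_t-\nabla L(\theta_t))}\le G\sqrt W$.

For the third sum, let $x\sim Q$ be independent of the whole run. Both batches at step $t$ are independent of $\theta_t$, $u_t$ and $h_t(\cdot)$. By \eqref{eq:ideal}, $\E\idot{g_t-\tilde v_t,u_t}=\E\idot{h_t^*(x)-h_t(x),u_t}$. Apply Lemma~\ref{lem:residual} with $\mathcal F_t$ generated by $x$, $\zeta_t$ and everything used before step $t$. The third sum is at most $4Gr\sqrt{\kappa T}\,(1+1/(b_1\sqrt{\rho_1}))$.

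Dividing \eqref{eq:o2nc} by $rT=\gamma M$, we obtain
\[
\frac1M\sum_j\E\Big\lVert\frac1W\sum_{t\in\mathcal W_j}\nabla L(\theta_t)\Big\rVert
\le\frac{L_0}{\gamma M}+\frac{7CG}{\sqrt W}+4G\sqrt{\frac\kappa T}+\frac{4G}{b_1}\sqrt{\frac\kappa{T\rho_1}}
\le\alpha+7\alpha+2\alpha+4\alpha .
\]
All points of a window lie within distance $Wr=\gamma$ of its first point, so the left side is at least $\E\norm{\nabla L(\theta_{\rm out})}_\gamma$.

Under the additional conditions of the theorem, $L_0/(\gamma\alpha)\ge\kappa/\rho\ge\kappa$. Hence $b_1=1$, $M=O(L_0/(\gamma\alpha))$ and $W=O(G^2/\alpha^2)$.
\end{proof}

\subsection{The minimax rate}\label{app:lower}

The lower bound uses the fingerprinting method \citep{buv,dssuv} on a block instance. Related block constructions appear in \citet{buv} and \citet{ghazi}. In this subsection an algorithm is called \emph{$\epsilon$-admissible}, for $\epsilon\le1$, if it is either $\epsilon^2$-zCDP or $(\epsilon,\delta)$-DP with $\delta\le\epsilon/(4\sqrt p)$.

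Fix integers $B,d\ge1$ with $Bd\le p$. For $\mu\in(-1,1)^{B\times d}$, let $P_\mu$ be the law of a pair $(j,s)$ in which $j$ is uniform on $[B]$ and, given $j$, the vector $s\in\{\pm1\}^d$ has independent coordinates with means $\mu_{j1},\dots,\mu_{jd}$. Take
\[
\Theta=\Big\{\frac{D\,v}{2\sqrt{Bd}}:v\in[-1,1]^{B\times d}\Big\},\qquad
\ell(\theta;(j,s))=-\frac G{\sqrt d}\idot{\theta_j,s},
\]
where $\theta_j$ is the $j$th row, and let a dummy record $\bot$ have zero loss. The domain has diameter $D$ and the loss is $G$-Lipschitz. The excess risk under $P_\mu$ of the point indexed by $v$ is
\begin{equation}\label{eq:excess}
\frac{GD}{2dB^{3/2}}\Big(\sum_{j,l}|\mu_{jl}|-\idot{v,\mu}\Big).
\end{equation}

\begin{lemma}\label{lem:fp}
Suppose that an $\epsilon$-admissible algorithm receives independent records, where record $i$ is drawn from $P_\mu$ with probability $q_i$ and equals $\bot$ otherwise. It may also receive independent inputs whose law does not depend on $\mu$. Let $N=\sum_iq_i$. Then for some $\mu$ its expected excess risk is at least
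\[
\frac{GD}8\min\Big\{\frac1{\sqrt B},\frac{\sqrt{Bd}}{6N\epsilon}\Big\}.
\]
If $B=d=1$ and every $q_i=1$, then any algorithm has expected excess risk at least $GD/(16\sqrt N)$ for some $\mu$.
\end{lemma}

\begin{proof}
Draw the entries of $\mu$ independently and uniformly from $(-\tau,\tau)$, where $\tau\le1$. Then $\E\sum|\mu_{jl}|=Bd\tau/2$. Let $v$ index the output, and let $f(\mu)=\E[v\mid\mu]$, which is a polynomial in $\mu$. Integration by parts gives
\[
\E[\mu_{jl}f_{jl}(\mu)]=\E\Big[\frac{\tau^2-\mu_{jl}^2}2\cdot\frac{\partial f_{jl}}{\partial\mu_{jl}}\Big].
\]
The derivative in $\mu_{jl}$ of the log-likelihood of a record $(j_i,s_i)$ is $\mathbf 1\{j_i=j\}(s_{il}-\mu_{jl})/(1-\mu_{jl}^2)$. For $\bot$ it is zero. Therefore $\E\idot{v,\mu}=\sum_i\E Z_i$, where $Z_i=0$ if record $i$ is $\bot$, and otherwise
\[
Z_i=\sum_{l=1}^dv_{j_il}\,\psi_{j_il}\,(s_{il}-\mu_{j_il}),\qquad
\psi_{jl}:=\frac{\tau^2-\mu_{jl}^2}{2(1-\mu_{jl}^2)}\in\Big[0,\frac{\tau^2}2\Big].
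\]

Condition on record $i$ not being $\bot$. Define $Z_i'$ by the same formula, but with $v$ computed after record $i$ is replaced by a fresh draw from $P_\mu$. Given $\mu$, this output is independent of $(j_i,s_i)$. Hence $\E Z_i'=0$ and $\E Z_i'^2\le d\tau^4/4$. Also $|Z_i|,|Z_i'|\le d\tau^2$.

Under $\epsilon^2$-zCDP, the $\chi^2$-divergence between the outputs on two fixed neighboring inputs is at most $e^{2\epsilon^2}-1\le9\epsilon^2$. Apply the Cauchy--Schwarz inequality for fixed $\mu$ and fixed inputs, and then average with Jensen's inequality:
\[
\E Z_i\le\E Z_i'+3\epsilon\sqrt{\E Z_i'^2}\le\tfrac32\epsilon\sqrt d\,\tau^2 .
\]
Under $(\epsilon,\delta)$-DP, integrating tail probabilities gives $\E(Z_i)_+\le e^\epsilon\E(Z_i')_++\delta d\tau^2$ and $\E(Z_i)_-\ge e^{-\epsilon}\E(Z_i')_--\delta d\tau^2$. Since $\E(Z_i')_\pm=\frac12\E|Z_i'|$, we again obtain
\[
\E Z_i\le\sinh(\epsilon)\,\E|Z_i'|+2\delta d\tau^2\le\tfrac32\epsilon\sqrt d\,\tau^2 .
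\]

Removing the conditioning and summing over $i$ gives $\E\idot{v,\mu}\le\frac32N\epsilon\sqrt d\,\tau^2$. For $\tau=\min\{1,B\sqrt d/(6N\epsilon)\}$ this is at most $Bd\tau/4$. By \eqref{eq:excess}, the average excess risk is at least $GD\tau/(8\sqrt B)$, which is the first claim.

For the second claim, $\E[v\mu]\le\frac{\tau^2}2\E|\sum_i(s_i-\mu)|\le\tau^2\sqrt N/2$ without any privacy assumption. Take $\tau=1/(2\sqrt N)$ in \eqref{eq:excess}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} Any fixed output has excess risk at most $GD$. If $m<Cn$, the last term of $\Psi$ is at least $\sqrt p/(2n\sqrt\rho)$, so \eqref{eq:baseline} suffices. The bound \eqref{eq:baseline} also suffices when the inner minimum in $\Psi$ is attained by its first entry. In the remaining case use Theorem~\ref{thm:convex}, noting that $m\ge Cn$ implies $C/m\le1/n$ and $C/m\le2/(n+m/C)$. For approximate DP, take $\rho=\epsilon^2/(9\log(1/\delta))$.

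\emph{Lower bound.} We show that $\epsilon$-admissible algorithms have minimax risk $\Omega(GD\,\Psi(\epsilon^2))$. This covers both privacy notions. It suffices to prove a lower bound for each of the three summands of $\Psi$, truncated at one.

For the third summand, take $B=1$ and $d=p$. Let the feature be $(j,s)$ or $\bot$, and let the label be constant. Put $P_X=P_\mu$, and let $Q$ draw from $P_\mu$ with probability $1/C$ and output $\bot$ otherwise. Then $P_X\le CQ$, and Lemma~\ref{lem:fp} with $N=n+m/C$ gives the claim.

For the other two summands we make the anchors uninformative. Let $k=\lfloor\log_2\max\{K,C\}\rfloor\ge1$, so that $\kappa\le4k$, and let $d\le k$. There are two cases.
\begin{itemize}
\item If $K\ge2^k$, let the feature be $j$, encode $s$ in the label, and let $Q$ be uniform on $[B]$.
\item Otherwise $C\ge2^k$. Let the feature be $(j,s)$, let the label be constant, and let $Q$ be uniform on $[B]\times\{\pm1\}^d$. Then $P_X\le2^dQ\le CQ$.
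\end{itemize}
Unused labels have zero loss. In both cases $Q$ does not depend on $\mu$, so Lemma~\ref{lem:fp} applies with $N=n$. The choice $B=d=1$ gives the first summand.

For the second summand, take $d=\min\{k,p\}$ and $B=\min\{\lfloor p/d\rfloor,\lceil n\epsilon/\sqrt d\rceil\}$. Then $B\le2\max\{1,n\epsilon/\sqrt d\}$ and $Bd\ge\min\{p/2,n\epsilon\sqrt d\}$. The risk is therefore at least a constant multiple of
\[
GD\min\Big\{1,\ \frac{\sqrt p}{n\epsilon},\ \frac{d^{1/4}}{\sqrt{n\epsilon}}\Big\}.
\]
If $d=k$, this is the required bound. If $d=p$, the last entry is the square root of the second, so it can be dropped from the minimum. The required bound follows in that case too.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:active}]
Here $C=1$. Let
\[
H=\sqrt{\log(1/\delta)}\,\min\Big\{\frac{\sqrt\kappa}{\alpha^2},\frac{\sqrt p}\alpha\Big\},\qquad
\epsilon_0=\min\{1,\max\{\epsilon,H\alpha^2\}\}.
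\]
By Theorem~\ref{thm:convex} or by \eqref{eq:baseline}, there is a learner with risk at most $\alpha GD$ that is $(\epsilon_0,\delta)$-DP for its $n=O(\alpha^{-2}+H/\epsilon_0)$ labeled examples and $(\epsilon,\delta)$-DP for its $m=O(\alpha^{-2}+\sqrt{p\log(1/\delta)}/(\epsilon\alpha))$ anchors.

Draw the $n$ examples to be labeled without replacement from a separate pool of $N=\lceil2\epsilon_0n/\epsilon\rceil$ examples. Such sampling turns $(\epsilon_0,\delta)$-DP into $\big(\log(1+\frac nN(e^{\epsilon_0}-1)),\frac nN\delta\big)$-DP \citep{balle}. Since $e^{\epsilon_0}-1\le2\epsilon_0$, the learner is $(\epsilon,\delta)$-DP for the pool. It remains so for the anchors.

Finally, $\epsilon_0\ge\min\{1,H\alpha^2\}$ gives $n=O(\alpha^{-2}+H)$, and $\epsilon_0\le\epsilon+H\alpha^2$ gives $N=O(\alpha^{-2}+H/\epsilon)$. These imply the stated bounds on $n$ and $N+m$.
\end{proof}

\end{document}
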